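# Streaming ε-Kernels with Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zarrabi-Zadeh showed that an ε-kernel of a stream in $\mathbb{R}^d$ can be maintained in $O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$ space for fixed $d$. We determine how far the hidden dependence on $d$ can be reduced. First, we construct an example showing that the rounding rule of that algorithm needs $2^{\Omega(d^2)}$ points already for $\varepsilon=1/2$, whichever grid it uses. Second, we give a deterministic algorithm that uses $(C/\varepsilon)^{(d-1)/2}\log(1/\varepsilon)$ space for an absolute constant $C$, independently of the length and aspect ratio of the stream. For $\varepsilon\ge 2^{-2^d}$, this matches the offline lower bound up to the value of $C$. Space means the memory carried from one insertion to the next. We do not bound the time or scratch memory of an update.

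## 1 Introduction

An *ε-kernel* of a point set is a subset that preserves its width in every direction up to a factor $1-\varepsilon$. Agarwal *et al.* [1] introduced kernels as a common coreset for many extent and shape-fitting problems. They also showed how to maintain one over a stream of $N$ points, in space polylogarithmic in $N$. Chan [8] removed the dependence on $N$, and Agarwal and Yu [3] obtained the optimal bound in the plane. Zarrabi-Zadeh [18] came within a factor $\log(1/\varepsilon)$ of the optimum in every fixed dimension.

These bounds hide a factor that depends on $d$. For moderate ε, that factor can dominate. The algorithm of [18] divides the stream into substreams that are $4^{-d}$-fat in a box, and the fatness enters the space bound with an exponent of about $d/2$.

Offline, the right dependence is known. After work of Barvinok [6], Naszódi *et al.* [14] proved that $2^{O(d)}\varepsilon^{-(d-1)/2}$ vertices suffice to approximate any convex body; see also Arya *et al.* [5]. Streaming work in high dimensions has concentrated on coarser approximations. Agarwal and Sharathkumar [2] ruled out polynomial space for approximating the width within $d^{1/3}/8$. Woodruff and Yasuda [16] and Makarychev *et al.* [13] obtained distortion polynomial in $d$, with bounds that also depend on the conditioning or bit length of the input. We know of no earlier streaming bound of the form $2^{O(d)}$ that is free of these parameters and of $N$, even for $\varepsilon=1/2$.

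**Table 1.** Space for streaming ε-kernels. $O_d$ hides a function of $d$, while $C$ is absolute.

| Algorithm | Space bound | Ref |
|---|---|---|
| Agarwal, Har-Peled, Varadarajan | $O_d(\varepsilon^{-(d-1)/2}\log^d N)$ | [1] |
| Chan | $O_d(\varepsilon^{-(d-3/2)}\log^d(1/\varepsilon))$ | [8] |
| Agarwal, Yu | $O_d(\varepsilon^{-(d-3/2)})$ | [3] |
| Zarrabi-Zadeh | $O_d(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$ | [18] |
| This work | $(C/\varepsilon)^{(d-1)/2}\log(1/\varepsilon)$ | Theorem 6 |

**Our Results.** We show that the rounding rule of [18] needs $2^{d^2/2-O(d\log d)}$ points (Theorem 4), and that a different algorithm reduces the hidden factor to $2^{O(d)}$ (Theorem 6). A folklore example requires $(9\varepsilon)^{-(d-1)/2}$ points even offline. Thus, for $\varepsilon\ge2^{-2^d}$, streaming costs at most an absolute constant factor in ε, and no stronger lower bound is possible.

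As in [8, 18], we pass old points to a problem of lower dimension. Dropping one dimension at a time would accumulate $d$ rounding errors, so we drop about $d/\log(1/\varepsilon)$ dimensions at once. This requires summarizing a substream that may grow without bound in that many directions. We cover the query directions by low-dimensional subspaces, in the spirit of the reductions in [3, 8]. There are too many subspaces to monitor at once. We therefore arrange them in a hierarchy, and monitor a subspace only while the coarser level cannot replace it.

## 2 Preliminaries

Logarithms are binary, and all implied constants are absolute. Let $w(P,u)=\max_{p,q\in P}\langle p-q,u\rangle$. A set $Q\subseteq P$ is an *ε-kernel* if $w(Q,u)\ge(1-\varepsilon)w(P,u)$ for all $u$. We write $h_X(u)=\max_{x\in X\cup\{0\}}\langle x,u\rangle$ and $\operatorname{aconv}X=\operatorname{conv}(X\cup-X\cup\{0\})$. The polar of $K$ is $K^\circ$.

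Space is the number of vectors or scalars carried between insertions. Our algorithm carries input points, bases, coordinates and labels, and does not pack information into digits. Input-independent tables are regenerated when needed, and the computation within an update is not charged.

We use the following known results.

**Theorem 1** ([7, 15]; see [4]). *Let $K\subset\mathbb{R}^b$ be an origin-symmetric convex body.*

1. *(Bourgain–Milman, Santaló) $(\operatorname{vol}K\operatorname{vol}K^\circ)^{1/b}=\Theta(1/b)$.*
2. *(Milman) There is a centered ellipsoid $E$, called an M-ellipsoid, such that each of $K,E$ is covered by $2^{O(b)}$ translates of the other.*
3. *(Rogers–Shephard) For a coordinate projection $\pi$, $\operatorname{vol}(\pi K)\operatorname{vol}(K\cap\ker\pi)\le2^b\operatorname{vol}K$. For any convex body $H$, $\operatorname{vol}(H-H)\le4^b\operatorname{vol}H$.*

**Theorem 2** ([10, 12]). *Let $\lambda$ be the uniform probability measure on a cube in $\mathbb{R}^n$, and let $0<p\le1/2$. The cube contains a set $U$ of $O(nj\log(2j)\,p^{-1}\log(1/p))$ points such that every intersection $A$ of at most $j$ halfspaces satisfies $\big||U\cap A|/|U|-\lambda(A)\big|\le\frac12\max(\lambda(A),p)$.*

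**Test Streams.** A *test set* is a compact, convex, origin-symmetric set $D\subset\mathbb{R}^d$. It defines the seminorm $\|x\|=\max_{u\in D}\langle x,u\rangle$. Step $t$ of a *test stream* presents a test set $D_t$, with seminorm $\|\cdot\|_t$, and at most one point. Writing $X_t$ for the points received so far, we require
$$D_t\subseteq2D_s\quad(s\le t),\qquad \|x\|_t\le1\quad(x\in X_t).$$
The caller stores $D_t$. An *ε-summary* at time $t$ is a set $Q\subseteq X_t$ with $h_Q\ge h_{X_t}-\varepsilon$ on $D_t$. The output of each of our procedures is the set of all input points in its memory.

The stream has *rank $(a,\eta)$* if, for every $t$, the set $X_t$ lies within $\|\cdot\|_t$-distance $\eta$ of a subspace of dimension at most $a$. A tuple $y_1,\dots,y_n$ is *β-independent* if $\|\sum c_iy_i\|\ge\beta\sum|c_i|$ for all $c$.

**Lemma 1.** *Fix a test set $D$ and a finite set $X$.*

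*(a) For every $\gamma>0$, $X$ lies within $\gamma$ of the span of some $(\gamma/d^2)$-independent tuple from $X$.*

*(b) Suppose that $X$ has seminorms at most 1 and lies within $\eta$ of a subspace $S$ with $\dim S\le a$. Let $y_1,\dots,y_n\in\operatorname{aconv}X$ be β-independent, with $n\ge1$ and $\beta\ge2\eta$. Then $X$ lies within $5d\eta/\beta$ of a subspace of dimension at most $a$ that contains every $y_i$. In particular, $n\le a$.*

*Proof:* (a) For a $j$-tuple $y$, let $\Delta(y)=\max_{u_1,\dots,u_j\in D}|\det(\langle y_i,u_l\rangle)|$, with $\Delta(\emptyset)=1$. Choose a tuple from $X$ maximizing $\Delta(y)/\gamma^j$, and fix vectors $u_l$ attaining $\Delta(y)$. Then $j\le d$.

For $x\in X$, let $\hat x\in\operatorname{span}y$ agree with $x$ on every $u_l$. For all $u\in D$,
$$|\langle x-\hat x,u\rangle|\,\Delta(y)\le\Delta(y,x)\le\gamma\Delta(y).$$
For $s=\sum c_iy_i$, replace $y_i$ by $s$ in the determinant and expand along that row. This gives $|c_i|\Delta(y)\le j\|s\|\Delta(y)/\gamma$, as required.

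(b) Choose $s_i\in S$ within $\eta$ of $y_i$. These points are $(\beta/2)$-independent. By Hahn–Banach, their coefficient functionals extend to functionals $f_i$ on $S$ with $|f_i(s)|\le2\|s\|/\beta$. The linear map $\Lambda s=s+\sum f_i(s)(y_i-s_i)$ sends $s_i$ to $y_i$. Note that $\eta\le\beta\le1$. If $x\in X$ is within $\eta$ of $s\in S$, then $\|s\|\le2$, and so $\|x-\Lambda s\|\le\eta+4n\eta/\beta$. Take the subspace $\Lambda S$. □

**Lemma 2.** *For any stream $X$, one can maintain a set $B$ of $d$ vectors, called pivots, with $B\subseteq3^d\operatorname{aconv}X$ and $X\subseteq5^d\operatorname{aconv}B$.*

*Proof:* We use Gaussian elimination. Stage $j$ receives vectors whose first $j-1$ coordinates vanish, and holds a pivot $b$, initially zero. On receiving $x$ with $|x_j|\le2|b_j|$, it passes on $x-\lambda b$, where $|\lambda|\le2$ is chosen to cancel coordinate $j$. Otherwise it passes on $b-\lambda x$, with $|\lambda|<1/2$ chosen likewise, and makes $x$ the pivot. This gives the first inclusion.

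Fix $u$, and let $H$ be the largest value of $|\langle\cdot,u\rangle|$ on the current pivot of a stage and the vectors it has passed on. By backward induction, every former pivot has value at most $2H$. Hence every input to the stage has value at most $5H$. Applying this to all stages gives the second inclusion. □

For an $n$-tuple $y$, put $\pi_y(u)=(\langle y_i,u\rangle)_{i\le n}$. The support function of $\pi_yD$ at $c$ is $\|\sum c_iy_i\|$. For two test sets $D,D'$, the *volume ratio* $\operatorname{vol}\pi_yD'/\operatorname{vol}\pi_yD$ depends only on $\operatorname{span}y$.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that $D$ induces a norm on $S$, and $1\le n\le\dim S\le a$. Then one can select at most $2^a$ subspaces of $S$ of dimension $n$ so that, for every $D'$, the volume ratio of any $n$-dimensional subspace of $S$ is at most $C_1^a$ times that of some selected subspace.*

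*Proof:* Project $D$ and $D'$ orthogonally onto $S$. By continuity, we may assume that both projections have full dimension. Replacing them by M-ellipsoids changes every volume ratio by a factor $2^{O(a)}$.

The support functions of the two ellipsoids are Euclidean norms $|\cdot|$ and $|\cdot|'$ on $S$. For the ellipsoids, the ratio is $|\omega|'/|\omega|$, where $\omega=y_1\wedge\dots\wedge y_n$. Select the coordinate subspaces of a $|\cdot|$-orthonormal basis. Expanding $\omega$ in the corresponding wedges $e_I$ gives $|\omega|'\le2^a|\omega|\max_I|e_I|'$. □

## 3 Lower Bounds

We first record the usual offline example with an explicit constant.

**Theorem 3** (folklore). *For $d\ge2$ and $0<\varepsilon\le1/2$, there is a set in $\mathbb{R}^d$ all of whose ε-kernels have at least $(9\varepsilon)^{-(d-1)/2}$ points.*

*Proof:* We may assume that $s=3\sqrt\varepsilon\le1$. Let $P$ be a maximal $s$-separated subset of the unit sphere. A cap of chordal radius $s$ has relative area at most $s^{d-1}$, so $|P|\ge s^{-(d-1)}$. Omitting $p$ lowers the width in direction $p$ by at least $s^2/2>2\varepsilon$, and this width is at most 2. □

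We now turn to the rounding rule of [18, Section 3], which builds on [8, 17]. Let $x_0,\dots,x_d$ be affinely independent, and let $w_i$ be the distance from $x_i$ to the flat through $x_0,\dots,x_{i-1}$. A set $P$ containing these points *respects* them if, for every $i$, it lies within $2w_i$ of that flat. The rule takes the box centered at $x_0$ with half-sides $2w_i$ along the Gram–Schmidt directions, and maps it to $[-1,1]^d$. It then keeps a nearest neighbor of each site in a fixed finite set $\mathcal R$ on the boundary of $[-2,2]^d$.

**Theorem 4.** *For any choice of $\mathcal R$, if this rule returns a $\frac12$-kernel of every respecting set, then it returns at least $2^{d^2/2-O(d\log d)}$ points on some respecting set.*

*Proof:* Assume that $d$ is large. Let $w_i=2^{-i}$, $x_0=0$ and $x_i=w_ie_i-\sum_{j<i}w_je_j$. This is a scaled form of the textbook ill-conditioned triangular matrix. Every point with $|p_j|\le w_j$ for all $j$ satisfies the respecting condition. After normalization these points form $[-\frac12,\frac12]^d$, and $x_i=\frac12(e_i-\sum_{j<i}e_j)$. Let $u$ be the unit vector along $(1,2,\dots,2^{d-1})$. Then $0\le\langle x_i,u\rangle\le\alpha$, where $\alpha=2^{-d}$.

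Put $s=4(\alpha\sqrt d)^{1/2}$, and suppose that $|\mathcal R|<(8s)^{-(d-1)}$. Write $r'$ for the projection of a site $r$ onto $u^\perp$. By volume, some $z\in u^\perp$ with $|z|\le1/8$ is farther than $s$ from every $r'$. Let $P$ consist of the $x_i$, the point $p=z+3\alpha u$, and the points $p_r=z+s(r'-z)/|r'-z|$ for $r\in\mathcal R$. All of them lie in $[-\frac12,\frac12]^d$, and
$$|r-p|^2-|r-p_r|^2\ge s^2-12\alpha\sqrt d>0.$$
So $p$ is discarded. The output has width at most $\alpha$ along $u$, whereas $w(P,u)=3\alpha$. Hence $|\mathcal R|\ge(8s)^{-(d-1)}=2^{d^2/2-O(d\log d)}$.

Finally, take $x_i=w_ie_i$ instead, and add the normalized points $r/(2|r|)$ for $r\in\mathcal R$. On this input, distinct sites have distinct nearest neighbors. □

## 4 Stable Substreams

Fix $\kappa=12C_1$ and a sufficiently small absolute constant $\varepsilon_0\le2^{-8}$. Put
$$\Gamma=(15\kappa d)^{2d},\qquad\eta(a,\varepsilon)=(\varepsilon/\Gamma)^{10^a}.$$
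By induction on $a\le d$, we construct for every $\varepsilon\le\varepsilon_0$ an algorithm $\mathcal A(a,\varepsilon)$. It maintains an ε-summary of any test stream of rank $(a,\eta(a,\varepsilon))$. We denote its space by $m(a,\varepsilon)$. For $a=0$, the empty set is a summary.

For $a\ge1$, we write $A\lesssim B$ for $A\le2^{O(a)}B$, and set
$$k=\left\lfloor\frac a{\log(1/\varepsilon)}\right\rfloor,\qquad n=a-k,\qquad\theta=\frac\varepsilon4,\qquad\zeta=\eta(a,\varepsilon)^{1/5}.$$
These definitions give
$$\zeta\le\Gamma^{-2},\qquad18\zeta\le\theta,\qquad\zeta\le\eta(a',\varepsilon')\ \text{ for } a'<a,\ \theta^2\le\varepsilon'\le\varepsilon_0.\tag{1}$$
If $k\ge1$, they also give
$$1/\varepsilon\le\varepsilon^{-k}\le2^a,\qquad k+1\le a/4.\tag{2}$$

Consider a test stream $(Y_t,D_t)$ that starts at time $r$, and a tuple $y_1,\dots,y_n$ with $\pi=\pi_y$. We call the stream *stable* if the following hold throughout.

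- **(S1)** $\pi D_r$ contains the standard cross-polytope and lies in $[-1,1]^n$.
- **(S2)** $\operatorname{vol}\pi D_t\ge\kappa^{-a}\nu$, where $\nu=\operatorname{vol}\pi D_r$.
- **(S3)** At time $t$, $Y_t$ lies within $\zeta$ of a subspace $S_t$ of dimension at most $a$ that contains every $y_i$.

For $k=0$, we apply Dudley's method [9] in the position given by an M-ellipsoid.

**Lemma 4.** *If $k=0$, a θ-summary of a stable stream can be maintained in space $\lesssim\theta^{-(a-1)/2}$.*

*Proof:* Here $S_t=\operatorname{span}y$. When $x$ arrives, choose $\xi(x)\in\mathbb{R}^n$ with $\sum\xi_i(x)y_i$ within $\zeta$ of $x$. From then on,
$$|\langle x,u\rangle-\langle\xi(x),\pi u\rangle|\le2\zeta\qquad(u\in D_t).\tag{3}$$
In particular $\xi(x)\in2W_t^\circ$, where $W_t=\pi D_t$. Change coordinates, and dually for $\xi$, so that the unit ball $\mathbb B$ is an M-ellipsoid of $W_r$. Fix a cover of $2W_r$ by $2^{O(a)}$ unit balls, and a 1-net of the unit sphere of size at most $3^n$.

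Assign each $\xi(x)$ to a cluster whose center is within Euclidean distance 1, or make it a new center if there is none. By symmetry and Brunn–Minkowski, no translate of $\mathbb B$ meets $W_t$ in larger volume than $\mathbb B$ does. So (S2) gives $\operatorname{vol}(W_t\cap\mathbb B)\gtrsim\operatorname{vol}\mathbb B$, and Theorem 1(1) gives $\operatorname{vol}\operatorname{conv}(W_t^\circ\cup\mathbb B)\lesssim\operatorname{vol}\mathbb B$. The balls of radius $1/2$ about the centers are disjoint and lie in three times this hull. Hence there are $2^{O(a)}$ clusters.

For every ball center $v_0$ of the cover, every $e$ in the sphere net and every integer $j$, fix a $\sqrt\theta$-net of the disc
$$\{z:|z-v_0|\le5,\ \langle z,e\rangle=j\}.$$
These nets have $\lesssim\theta^{-(a-1)/2}$ points in total. Let $\Pi$ be the projection onto $e^\perp$. For each such net point $z$ and each cluster, with center $c$, keep a member maximizing $\langle\xi,z\rangle-|\Pi(\xi-c)|^2$.

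To check the error, let $v\in W_t$, and let $\xi^*$ be any member of a cluster. By (3), the case $v=0$ is trivial. Otherwise choose $e$ with $\langle v,e\rangle\ge|v|/2$, and the least $\lambda\ge1$ for which $\langle\lambda v,e\rangle$ is an integer. Then $|\lambda v-v|\le2$. So some net point has the form $z=\lambda v+2\Pi(\xi^*-c)+\delta$, with $\delta\perp e$ and $|\delta|\le\sqrt\theta$. The member $\xi$ kept for $z$ satisfies
$$0\le\langle\xi-\xi^*,\lambda v\rangle+\langle\xi-\xi^*,\delta\rangle-|\Pi(\xi-\xi^*)|^2\le\langle\xi-\xi^*,\lambda v\rangle+\theta/4.$$
By (3), the error is at most $\theta/4+4\zeta\le\theta$. □

The case $k\ge1$ needs two geometric lemmas.

**Lemma 5.** *For $0<\mu\le2^n$, there is a finite set $U(\mu)\subset[-10,10]^n$ such that every centrally symmetric convex body $W$, with any center, satisfies the following.*

*(a) If $W\subseteq[-10,10]^n$ and $\operatorname{vol}W\ge\mu$, then $W$ meets $U(\mu)$.*

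*(b) $|W\cap U(\mu)|\le2^{O(n)}\log(40^n/\mu)\,(1+\operatorname{vol}W/\mu)$.*

*Proof:* A $\frac12$-net of the polar body gives a polytope $A$ with at most $2\cdot5^n$ facets and $A\subseteq W\subseteq2A$, where we dilate about the center of $W$. Apply Theorem 2 with $p=\mu/40^n$, using $A$ for (a) and $2A$ for (b). □

The sets in the next lemma are a form of Macbeath regions. Counting such regions through the volume product appears in [5]. The change of variables in our proof of (b) is taken from Klartag [11].

**Lemma 6.** *Let $D\subset\mathbb{R}^b$ be an origin-symmetric convex body, and let $g$ be the support function of a nonempty compact convex set $G\subseteq2D^\circ$. Put*
$$M(z)=\{w\in D:\ g(z+w)+g(z-w)-2g(z)\le\theta\}.$$

*(a) If $z'\in z+\frac12M(z)$, then $\frac14M(z)\subseteq M(z')\subseteq2M(z)$.*

*(b) $\displaystyle\int_{5D}(\operatorname{vol}M(z))^{-2}\,dz\le2^{O(b)}\theta^{-b}/\operatorname{vol}D$.*

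*Proof:* (a) The set $M(z)$ is convex and symmetric. Subtract a supporting affine function from $g(z+\cdot)$ to obtain a convex $\varphi\ge0$ with $\varphi(0)=0$. Write $z'=z+w$, so that $\varphi(w)+\varphi(-w)\le\theta/2$.

If $v\in\frac14M(z)$, then $w\pm2v\in M(z)$. The second difference at $z'$ along $2v$ is therefore at most $2\theta$, and along $v$ it is at most $\theta$. Conversely, if $v\in M(z')$, then
$$\varphi(v/2)+\varphi(-v/2)\le\tfrac12\big(\varphi(w+v)+\varphi(w-v)\big)+\varphi(-w)\le\tfrac\theta2+\varphi(w)+\varphi(-w)\le\theta.$$

(b) Let $G'=G+\theta D^\circ\subseteq3D^\circ$. For $z\in5D$, put
$$H_0=\{x\in G:\langle x,z\rangle\ge g(z)-\theta\},\qquad H(z)=H_0+\theta D^\circ.$$
We claim that every $w\in\frac\theta2(H(z)-H(z))^\circ$ lies in $M(z)$. Since $H(z)-H(z)\supseteq2\theta D^\circ$, we have $w\in D$. Let $x_0\in G$ attain $g(z)$. For $x\in G$, put $\delta=\langle x_0-x,z\rangle$. The point $x_0+\frac{\theta}{\max(\theta,\delta)}(x-x_0)$ lies in $H_0$, so $|\langle x-x_0,w\rangle|\le\max(\theta,\delta)/2$. Hence $g(z\pm w)\le\langle x_0,z\pm w\rangle+\theta/2$, which proves the claim. By Theorem 1(1) and (3),
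$$\operatorname{vol}M(z)\operatorname{vol}H(z)\ge2^{-O(b)}(\theta/b)^b.\tag{4}$$

Let $f_z$ be the probability density on $G'$ proportional to $e^{b\langle x,z\rangle/\theta}$, and let $\Sigma_z$ be its covariance matrix. The map from $z$ to the mean of $f_z$ is the gradient of a strictly convex function, so it is injective. Its image lies in $G'$, and its derivative is $(b/\theta)\Sigma_z$. Thus
$$\int\det\Sigma_z\,dz\le(\theta/b)^b\operatorname{vol}G'.$$

For $z\in5D$, the values of $\langle\cdot,z\rangle$ on $H(z)$ are within $11\theta$ of the maximum over $G'$. So $f_z\le e^{11b}/\operatorname{vol}H(z)$. Since a Gaussian maximizes entropy for a given covariance,
$$(2\pi e)^b\det\Sigma_z\ge(\max f_z)^{-2}\ge e^{-22b}(\operatorname{vol}H(z))^2.$$
Together with Theorem 1(1), this gives $\int_{5D}(\operatorname{vol}H(z))^2dz\le2^{O(b)}\theta^bb^{-2b}/\operatorname{vol}D$. Now apply (4). □

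**Algorithm for Stable Streams with $k\ge1$.** Set
$$L=\lceil\log(80\kappa/\theta)\rceil,\qquad\rho_l=2^{-l}/40,\qquad\mu_l=\theta^{a/2}4^{-al}\nu.$$
Let $U_l=U(\mu_l)$ for $0\le l\le L$, and $U_{-1}=\emptyset$. We take $\varepsilon_0$ small enough that $8(L+1)\theta\le1$. For $v\in\mathbb{R}^n$, let $F_v=\{u:\pi u\in\mathbb{R}v\}$.

Let $Q_t$ be the output at time $t$, with $Q_{r-1}=\emptyset$. Let $R_t$ be $Q_{t-1}$ together with the new point, if there is one. Define
$$M_t(u)=\{w\in D_t:\ h_{R_t}(u+w)+h_{R_t}(u-w)-2h_{R_t}(u)\le2\theta\}.$$
A pair $(l,v)$ with $v\in U_l$ is *active* at time $t$ if some $u\in4D_t$ satisfies
$$\pi u=v\qquad\text{and}\qquad\pi\big(u+\rho_lM_t(u)\big)\cap U_{l-1}=\emptyset.$$
Each active pair runs a copy of $\mathcal A(k+1,\theta^2)$ with test sets $D_t\cap F_v$. Step $t$ is as follows.

> **INSERT-STABLE**
> 1. Delete the copies of pairs that are no longer active.
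> 2. Pass the new test set and the new point to the remaining copies.
> 3. For each newly active pair, start a copy and feed it all of $R_t$.
> 4. Let $Q_t$ be the union of the outputs.

Note that $Q_t\subseteq R_t\subseteq Y_t$.

**Lemma 7.** *Let $k\ge1$, and assume that $\mathcal A(k+1,\theta^2)$ is correct. On a stable stream, $Q_t$ is a θ-summary, and the number of active pairs is $\lesssim\theta^{-(a-1)/2}$.*

*Proof:* The seminorm of $D_t\cap F_v$ vanishes on $\{\sum c_iy_i:c\perp v\}$, a subspace of $S_t$ of dimension at least $n-1$. Passing to a complement in $S_t$ shows that each copy receives a test stream of rank $(k+1,\zeta)$. By (1), every copy is correct.

*Error.* Let $e_t=h_{Y_t}-h_{Q_t}$, with $e_{r-1}=0$. Let $E$ be the maximum of $e_t(u)$ over all times $t$ so far and all $u\in D_t$.

Take $u\in4D_t$, and let $\ell$ be a linear function supporting $h_{R_t}$ at $u$. On $u+M_t(u)\subseteq5D_t$ we have $0\le h_{R_t}-\ell\le2\theta$. So each of the convex functions $h_{Y_t}-\ell$ and $h_{Q_t}-\ell$ varies there by at most $2\theta+5E$. A convex function that varies by at most $\omega$ on a symmetric set $u+M$ stays within $\rho\omega$ of its central value on $u+\rho M$, for $0\le\rho\le1$. Hence
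$$e_t(u)\le e_t(u')+2\rho(2\theta+5E)\qquad\text{for }u'\in u+\rho M_t(u).\tag{5}$$

Now fix $t$ and $u\in D_t$. We follow this direction backward in time through the levels. Since $M_t(u)\supseteq\theta D_t$, (S2) and the choice of $L$ give $\operatorname{vol}\pi(\rho_{L+1}M_t(u))\ge\mu_L$. Also $\pi(5D_t)\subseteq[-10,10]^n$. By Lemma 5(a), some $u_L\in u+\rho_{L+1}M_t(u)$ has $\pi u_L\in U_L$. Put $t_L=t$.

Suppose that $u_l$ and $t_l$ have been chosen, with $v=\pi u_l\in U_l$. By construction, $u_l=u+\sum_{j>l}\rho_jw_j$, where $u$ and each $w_j$ belong to test sets of times at least $t_l$. So $u_l\in4D_s$ for all $r\le s\le t_l$.

Let $s\le t_l$ be the last time at which $(l,v)$ was inactive, or $s=r-1$ if there is none. Either $s=t_l$, or the current copy for $(l,v)$ has received $Q_s$ and all later points. In both cases,
$$e_{t_l}(u_l)\le e_s(u_l)+4\theta^2.\tag{6}$$
If $s=r-1$, we stop. Otherwise, inactivity provides $u_{l-1}\in u_l+\rho_lM_s(u_l)$ with $\pi u_{l-1}\in U_{l-1}$, and we continue with $t_{l-1}=s$. Since $U_{-1}$ is empty, we stop by level 0.

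Adding the instances of (5) and (6), and using $\sum_{l\ge1}\rho_l=1/40$, we obtain
$$E\le4(L+1)\theta^2+\tfrac1{20}(2\theta+5E)\le\tfrac35\theta+\tfrac14E.$$
Therefore $E\le\theta$.

*Number of active pairs.* By (2), we have $L=O(a)$ and $\theta^{-1/2}\lesssim1$. Since $\nu\ge2^n/n!$, the logarithm in Lemma 5(b) is also $\lesssim1$ at every level. So it suffices to bound each level by $2^{O(a)}\theta^{-a/2}$. For level 0, this follows from Lemma 5(b) applied to $\pi(4D_t)\subseteq8\pi D_r$.

Let $l\ge1$. Write $\hat u$ for the orthogonal projection of $u$ onto $S_t$, so that $\pi\hat u=\pi u$. Let $D$ be the projection of $D_t$, viewed as a body in its own span, of dimension $b\le a$. Move each point of $R_t$ by at most $\zeta$ into $S_t$, obtaining $\hat R$. Define $M(z)$ as in Lemma 6, with $g=h_{\hat R}$ restricted to the span of $D$.

For $u\in4D_t$ and $w\in D_t$, the second difference of $h_{R_t}$ at $(u,w)$ and that of $g$ at $(\hat u,\hat w)$ differ by at most $18\zeta\le\theta$. Hence $\pi M(\hat u)\subseteq\pi M_t(u)$. By Lemma 5(a), each active $(l,v)$ therefore has a point $z_v\in4D$ with
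$$\pi z_v=v,\qquad\operatorname{vol}\pi M(z_v)<\mu_{l-1}/\rho_l^n\lesssim2^{al}\mu_l.$$

Let $Z_v=z_v+\frac12M(z_v)\subseteq5D$, and take $z\in Z_v$. Lemma 6(a) gives
$$\operatorname{vol}Z_v\ge4^{-b}\operatorname{vol}M(z),\qquad v\in\pi z+2\pi M(z),\qquad\operatorname{vol}\pi M(z)\lesssim2^{al}\mu_l.$$
By Lemma 5(b), $z$ lies in $\lesssim2^{al}$ of the sets $Z_v$. Moreover, no fiber of $M(z)$ under $\pi$ has larger volume than the central fiber of $D$. So Theorem 1(3) and (S2) give
$$\frac{\operatorname{vol}M(z)}{\operatorname{vol}D}\le2^b\,\frac{\operatorname{vol}\pi M(z)}{\operatorname{vol}\pi D}\lesssim2^{-al}\theta^{a/2}.$$
By Lemma 6(b), the number of active pairs at level $l$ is
$$\sum_v\int_{Z_v}\frac{dz}{\operatorname{vol}Z_v}\lesssim2^{al}\int_{\bigcup Z_v}\frac{dz}{\operatorname{vol}M(z)}\lesssim\theta^{a/2}\operatorname{vol}D\int_{5D}\frac{dz}{(\operatorname{vol}M(z))^2}\lesssim\theta^{-a/2}.\qquad\square$$

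## 5 The Main Algorithm

We now define $\mathcal A(a,\varepsilon)$ for $a\ge1$. Put $\gamma=\zeta/(16d^2)$ and $q=\lceil\log(1/\gamma)\rceil$. The algorithm divides time into *epochs*. It keeps the pivots of Lemma 2, a queue of at most $q$ summaries of past epochs, and one copy $\mathcal A'$ of $\mathcal A(n-1,\varepsilon/2)$ with the same test sets. The queue and $\mathcal A'$ play the role of the merging step in [18].

To *open an epoch* at time $r$, apply Lemma 1(a) to the pivots with threshold $\gamma/5^d$, and let $S$ be the resulting span.

- If $\dim S<n$, the epoch lasts one step, and its summary is the point of that step, if any.
- Otherwise, apply Lemma 3 to $S$ and $D_r$. For each selected subspace, choose an Auerbach basis, that is, a basis with $\|y_i\|_r=1$ and $\|\sum c_iy_i\|_r\ge\max|c_i|$. We call this basis a *chart*. Each chart runs the procedure of Section 4 on the points of the epoch.

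> **INSERT** (step $t$)
> 1. Update the pivots, and pass $D_t$ to $\mathcal A'$.
> 2. Discard every chart for which (S2) fails.
> 3. If no chart remains:
>    - Close the current epoch, if any, and append its summary from time $t-1$ to the queue.
>    - If the queue now has more than $q$ summaries, remove the oldest and feed its points to $\mathcal A'$.
>    - Open a new epoch.
> 4. Pass $D_t$ and the new point to every chart.

The summary of an epoch with charts is the output of any chart that survived through its last step.

## 6 Analysis

Assume that the input has rank $(a,\eta(a,\varepsilon))=(a,\zeta^5)$. We first check that the subroutines receive valid streams.

**Lemma 8.** *When an epoch opens at time $r$, $X_r$ lies within $\gamma$ of $S$, and $\dim S\le a$. Every chart receives a stable stream until it is discarded.*

*Proof:* The first claim follows from $X_r\subseteq5^d\operatorname{aconv}B$. The pivots spanning $S$, scaled by $3^{-d}$, lie in $\operatorname{aconv}X_r$ and are $(\gamma/\Gamma)$-independent. So $\dim S\le a$ by Lemma 1(b). It also follows that $(\gamma/\Gamma)y_i\in\operatorname{aconv}X_r$ for every chart vector $y_i$.

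Condition (S1) holds for an Auerbach basis, and (S2) is enforced by the algorithm. For (S3), observe that $\pi D_t$ lies in $[-2,2]^n$ and in the slab $|\langle c,\cdot\rangle|\le\|\sum c_iy_i\|_t$. Thus, for $c\ne0$,
$$\kappa^{-a}\frac{2^n}{n!}\le\operatorname{vol}\pi D_t\le4^nn\,\frac{\|\sum c_iy_i\|_t}{\sum|c_i|}.$$
So $y$ is $(1/\Gamma)$-independent at time $t$. Since $\gamma/\Gamma^2\ge\zeta^3$, the tuple $(\gamma/\Gamma)y$ is $\zeta^3$-independent. Lemma 1(b) now gives (S3), with distance $5d\zeta^2\le\zeta$. □

**Lemma 9.** *The stream received by $\mathcal A'$ has rank $(n-1,\zeta)$.*

*Proof:* Let $r_j$ be the time at which epoch $j$ opens. The summary of epoch $i$ leaves the queue at time $T=r_{i+q+1}$. It suffices to show that $X_{r_{i+1}}$ is then within $\zeta/2$ of a subspace of dimension less than $n$, since distances at most double afterward.

Suppose not. By Lemma 1(a), $X_{r_{i+1}}$ contains an $n$-tuple $x$ that is $8\gamma$-independent at time $T$. It is then $4\gamma$-independent at all earlier times.

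Fix $j$ with $i<j\le i+q$. By Lemma 8, the subspace $S$ of epoch $j$ contains a tuple $\hat x$ whose entries are within $\gamma$ of those of $x$ at time $r_j$, and hence within $2\gamma$ at time $r_{j+1}$. Comparing support functions gives
$$\tfrac12\pi_xD_t\subseteq\pi_{\hat x}D_t\subseteq\tfrac32\pi_xD_t\qquad(t=r_j,\ r_{j+1}).$$
In particular $\dim S\ge n$, so epoch $j$ had charts. Each was discarded by time $r_{j+1}$, so its volume ratio between times $r_j$ and $r_{j+1}$ is at most $2^a\kappa^{-a}$. Lemma 3, applied to $\hat x$, yields
$$\operatorname{vol}\pi_xD_{r_{j+1}}\le(6C_1/\kappa)^a\operatorname{vol}\pi_xD_{r_j}=2^{-a}\operatorname{vol}\pi_xD_{r_j}.$$
Since $\pi_xD_{r_{i+1}}\subseteq[-1,1]^n$, we get $\operatorname{vol}\pi_xD_T\le2^{n-aq}\le(2\gamma)^n$. But independence means that $\pi_xD_T\supseteq[-8\gamma,8\gamma]^n$, a contradiction. □

**Theorem 5.** *For $1\le a\le d$ and $0<\varepsilon\le\varepsilon_0$, $\mathcal A(a,\varepsilon)$ maintains an ε-summary of every test stream of rank $(a,\eta(a,\varepsilon))$. For an absolute constant $C_0$,*
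$$m(a,\varepsilon)\le d^{3\log(2a)}\,C_0^a\,\varepsilon^{-(a-1)/2}\log(1/\varepsilon).$$

*Proof:* We use induction on $a$, for all ε at once. By Lemmas 4, 7 and 8, each epoch has a θ-summary while it is open. Its error is at most $2\theta=\varepsilon/2$ at all later times. By Lemma 9 and (1), $\mathcal A'$ is correct, and so adds at most $\varepsilon/2$ for the epochs that have left the queue. Hence the output is an ε-summary.

**Space Complexity.** There are at most $2^a$ charts, and $q\lesssim d^2\log(1/\varepsilon)$. Including the pivots and bases, Lemmas 4 and 7 give
$$m(a,\varepsilon)\le m(a-k-1,\varepsilon/2)+2^{O(a)}d^3\varepsilon^{-(a-1)/2}\log(1/\varepsilon)\,m^*,\tag{7}$$
where $m^*=1$ if $k=0$, and $m^*=1+m(k+1,\theta^2)$ otherwise.

Let $\Phi$ denote the claimed bound. The first term of (7) is zero if $a-k-1=0$. Otherwise, by induction, it is at most
$$\frac2{C_0}\,2^{a/2}\varepsilon^{(k+1)/2}\,\Phi\le\frac{2\Phi}{C_0},$$
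because $(k+1)\log(1/\varepsilon)>a$. If $k\ge1$, induction and (2) give
$$m^*\le1+d^{3\log(2a)-3}C_0^{a/4}\theta^{-k}\log(1/\theta^2)\lesssim d^{3\log(2a)-3}C_0^{a/4}.$$
The final bound also holds for $k=0$. So the second term of (7) is at most $2^{O(a)}C_0^{-3a/4}\Phi$, with an implied constant independent of $C_0$. For large $C_0$, each term is at most $\Phi/2$. □

**Theorem 6.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $0<\varepsilon\le1/2$, an ε-kernel of an insertion-only stream in $\mathbb{R}^d$ can be maintained deterministically with $(C/\varepsilon)^{(d-1)/2}\log(1/\varepsilon)$ space between insertions.*

*Proof:* Keep the first point and take it as the origin. Let $K_t=\operatorname{aconv}X_t$ and $\varepsilon_1=\varepsilon_0\varepsilon$. Whenever the linear span of the input grows, retain the current output and start a fresh copy of $\mathcal A(d,\varepsilon_1)$, beginning with the new point. This happens at most $d$ times. Let $Q_t$ be the union of all outputs. We maintain the invariant
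$$h_{Q_t}\ge h_{X_t}-2\varepsilon_1h_{K_t}.\tag{8}$$

When $x_t$ arrives, give the current copy the test set
$$D_t=\{u\in\operatorname{span}X_t:\ |\langle x,u\rangle|\le\tfrac12\text{ for all }x\in Q_{t-1}\cup\{x_t\}\}.$$
By (8) at time $t-1$, these stored points span the same subspace as $X_t$, and $\frac12K_t^\circ\subseteq D_t\subseteq K_t^\circ$, with polars taken in that subspace. Thus $\|x\|_t\le1$ on $X_t$, and $D_t\subseteq2D_s$ for $s\le t$ during the life of one copy. The rank condition is trivial for $a=d$. Theorem 5 therefore gives (8) for the points of the current copy. Earlier outputs remain valid because $K_t$ only grows.

Since $w(X_t,u)=h_{X_t}(u)+h_{X_t}(-u)\ge h_{K_t}(u)$, the set $Q_t\cup\{0\}$ is a $4\varepsilon_1$-kernel, and hence an ε-kernel. The space is $O(d\cdot m(d,\varepsilon_1))$. Finally $d^{O(\log d)}=2^{O(d)}$, and for $d\ge2$ every factor $2^{O(d)}$ can be absorbed into $C^{(d-1)/2}$. □

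For $\varepsilon\ge2^{-2^d}$, the logarithm is absorbed in the same way. With Theorem 3, we obtain the following.

**Corollary 1.** *For $d\ge2$ and $2^{-2^d}\le\varepsilon\le1/2$, the optimal worst-case number of points that a streaming ε-kernel algorithm retains is $(\Theta(1)/\varepsilon)^{(d-1)/2}$, with absolute constants.*

## 7 Conclusions

The dimension-dependent factor in the space bound of [18] is $2^{\Omega(d^2)}$ for its rounding rule, and can be reduced to $2^{O(d)}$. The same space then suffices for any measure that kernels preserve without a loss depending on $d$, such as width and diameter.

We have not attempted to remove the factor $\log(1/\varepsilon)$ when ε is doubly exponentially small in $d$. Our updates also use M-ellipsoids, volume computations, and tables that may be larger than the stored state. It remains open whether the update time and scratch memory can both be brought within a factor $2^{O(d)}$ of the space bound.
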